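# On the size and computation of convex envelopes of bilinear terms over polygonal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göß, Krause, Kuchlbauer and Kuen showed that the convex envelope of $xy$ over a simple polygon consists of finitely many affine, quadratic and rational pieces. They compute these pieces by an enumeration of exponential length. We determine the maximum number of pieces exactly. For polygons with $n\ge4$ vertices it is $5n-13$ on the convex hull and $2n-3$ on the polygon itself. We also compute the envelope deterministically in optimal $O(n)$ time, without assuming general position. Both results extend to the fractional term $y/x$. Finally, we remove the simplicity assumption from the structure theorem: over arbitrary unions of polygons and segments with $n$ edges, the same three forms suffice, and the worst-case number of pieces is $\Theta(n\alpha(n))$, where $\alpha$ is the inverse Ackermann function.

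**Keywords:** Convex envelopes · Bilinear terms · Simple polygons · Linear-time algorithms · Voronoi diagrams

## 1 Introduction

Global optimization solvers bound nonconvex terms from below by convex functions, and the convex envelope is the best such bound. For a product $xy$ on a box it is given by McCormick's inequalities [McC76]. The other constraints of a model often confine $(x,y)$ to a smaller region, which leads to stronger cuts [MSG20, ZHT26]. A finer description of this region has more vertices, so it matters how the size and cost of the envelope grow with their number $n$.

For convex polygons, Locatelli proved that the envelope is affine, quadratic or rational on each cell of a polyhedral subdivision [Loc16], and he gave a polynomial procedure for finding it [Loc18]. Göß, Krause, Kuchlbauer and Kuen [GKKK26] extended the subdivision theorem to simple polygons. Their theorem asserts that the number of cells is finite. Their algorithm runs through pairs and triples of vertices and edges, and examines exponentially many cases for a pair.

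Karmarkar and Lucet [KL26] announce a linear-time algorithm for all bivariate piecewise linear-quadratic functions. It treats each triangle of the domain separately and then takes two pointwise maxima over all pieces. We have not found there a bound on the size of these maxima or an analysis of their cost. That global step is our subject, and we do not rely on their claim.

We replace finiteness by the exact bound $5n-13$ (Theorems 3.3 and 3.4) and the enumeration by a linear-time algorithm (Theorem 4.4). We then treat domains that may be disconnected, degenerate or overlapping (Theorem 5.1), as well as fractional terms, which [GKKK26] leaves for future work.

We start from the observation in [GKKK26] that contact points lie on a hyperbola, and we use hyperbolas as one uses empty circles in a Voronoi diagram. For point sets, related diagrams appear in [CDL86, DMS16]. Our algorithm adapts the recursion of Aggarwal, Guibas, Saxe and Shor [AGSS89]. That recursion was extended to other diagrams in [KL94, DL95] and applied to $xy$ on points in convex position in [Epp20]. The Euclidean counterpart of our algorithmic result is the linear-time construction of the medial axis [CSW99].

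Section 2 collects the geometric tools. Section 3 counts the cells, and Section 4 computes them. Section 5 covers other domains and functions.

## 2 Problem description and preliminaries

Let $f(p)=p_xp_y$. We write $p\le q$ for the coordinatewise order, $p\prec q$ if both inequalities are strict, and $p\preceq q$ if $p\prec q$ or $p=q$. Let $X$ be a finite union of polygons, segments and points. Put $K=\operatorname{conv}X$, and let $\Phi:K\to\mathbb R$ be the convex envelope of $f$ over $X$. It is continuous [Roc70, Theorem 10.2].

**Definition 2.1.** A *representation* of $\Phi$ is a finite family of convex polygons, called *cells*, with disjoint interiors and union $K$. On each cell, $\Phi$ must be affine, quadratic, or a continuously extended quotient of a quadratic by an affine function.

For a *centre* $c\in\mathbb R^2$, let $\kappa(c)=\min_{p\in X}f(p-c)$, and let $C(c)$ be the set of minimizers. Then
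$$\ell_c(p)=f(p)-f(p-c)+\kappa(c)$$
is the largest affine underestimator with gradient $(c_y,c_x)$. The value $\Phi(z)$ is the minimum of $\sum\lambda_if(p_i)$ over convex combinations $z=\sum\lambda_ip_i$ of points of $X$. Hence $\Phi=\ell_c$ exactly on the *face* $F(c)=\operatorname{conv}C(c)$. The faces cover the interior of $K$, and two faces whose relative interiors meet coincide.

The *bowl* with centre $c$ and radius $r>0$ is the strictly convex set
$$H(c,r)=\{p:\ p_x<c_x,\ (c_x-p_x)(p_y-c_y)\ge r^2\}.$$
Define the continuous functions
$$u(c)=\max_{p\in X}\sqrt{(c_x-p_x)_+(p_y-c_y)_+},\qquad l(c)=\max_{p\in X}\sqrt{(p_x-c_x)_+(c_y-p_y)_+}.$$
If $u(c)>0$, we call $H(c,u(c))$ a *supporting bowl*. The points of $X$ in it are its *contacts*, or the *upper contacts* of $c$. Limits of contacts are contacts of the limiting bowl.

The reflection $(x,y)\mapsto(y,x)$ preserves $f$ and $\prec$ and exchanges $u$ and $l$. It defines *lower contacts*, and every statement below has a reflected version. If $\kappa(c)<0$, then $C(c)$ consists of the upper contacts, the lower contacts, or both, according as $u>l$, $u<l$, or $u=l$ at $c$. Clearly,
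$$c'\ne c\text{ weakly south-east of }c\ \Longrightarrow\ u(c')\ge u(c),\text{ strictly if }u(c)>0. \tag{1}$$
Both $u$ and $l$ can be positive only inside the bounding box of $X$. Therefore
$$u(c)^2>\text{area of the bounding box}\ \Longrightarrow\ l(c)=0. \tag{2}$$

Let $U$ be the set of points of $X$ with no other point of $X$ weakly to their north-west. It is totally ordered by $\prec$ and contains all upper contacts. Its first point $W$ is the highest leftmost point of $X$, and its last point $N$ is the leftmost highest point. The reflected notions are the set $L$, its first point $S$ and its last point $E$.

For $b>W_x$, the function $u(b,\cdot)$ decreases from $\infty$ to $0$. By (1), each *level curve* $\{u=r\}$, $r>0$, is thus the graph of a continuous, strictly increasing function on $(W_x,\infty)$. We say that a supporting bowl *spans* $\xi\in\mathbb R$ if it has contacts $p,q$ with $p_x<\xi<q_x$.

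**Lemma 2.2.**

1. A contact $p$ of a supporting bowl $H(c,r)$ is the only contact of a supporting bowl of each smaller radius. The centres of these bowls fill the open segment $(p,c)$.
2. If $c\le c'$ are distinct centres with upper contacts $p,p'$, then $p\preceq p'$.
3. If a supporting bowl of radius $r$ spans $\xi$, no other supporting bowl of radius at least $r$ has a contact with abscissa $\xi$.
4. The vertices of $K$ from $W$ clockwise to $N$ are contacts at every radius. Supporting bowls with radii in a compact subset of $(0,\infty)$, whose contact set is neither $\{W\}$ nor $\{N\}$, have bounded centres.
5. Suppose that $\xi\in(W_x,N_x)$ is not the abscissa of a contact at radius $r_0$. For each $r\ge r_0$, exactly one supporting bowl $H_\xi(r)$ of radius $r$ spans $\xi$. Its centre moves continuously south-east as $r$ grows.

*Proof.* For part 1, shrink the bowl by a homothety about $p$ and use strict convexity.

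For part 2, suppose that $p'\prec p$. Both points then lie strictly north-west of both centres, so $f(p-c)\le f(p'-c)$ and $f(p'-c')\le f(p-c')$. Adding gives the false inequality
$$(p'_x-p_x)(c'_y-c_y)+(p'_y-p_y)(c'_x-c_x)\ge0.$$

In part 3 we may assume, by part 1, that the other bowl also has radius $r$. The two centres lie on one level curve, so part 2 applies.

Each vertex in part 4 lies on a line of positive slope with $K$ below it. It is the only contact of every bowl tangent to this line at the vertex. By part 2, the centres in question lie between the centres so obtained for $W$ and $N$.

For part 5, consider the centres on the level curve with a contact left of $\xi$, and those with a contact right of $\xi$. By parts 1 and 4, these two sets are closed, nonempty and cover the curve, so they meet. By part 2, distinct bowls spanning $\xi$ have incomparable centres. With (1), this gives uniqueness and the direction of motion. Continuity follows from uniqueness and part 4. ∎

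The next proposition gives the expressions of [Loc18, GKKK26] in factored form. For a segment $e$ on the line $y=m_ex+d_e$, put $\delta_e(x,y)=y-m_ex-d_e$.

**Proposition 2.3.** Let $\kappa(c)<0$, and let $p,q\in C(c)$ be distinct, with $q$ in the relative interior of a segment $e\subseteq X$. Then $m_e>0$, the data $p,q,e$ determine $c$, and on $(p,q]$
$$\Phi(z)=f(z)+\frac{\delta_e(z)}{\delta_e(p)-\delta_e(z)}\,f(z-p). \tag{3}$$
If $p$ also lies in the relative interior of a segment $e'\subseteq X$, then $[p,q]$ has slope $\mu=\pm\sqrt{m_em_{e'}}$. The sign is positive exactly when $p,q$ lie on the same hyperbola branch, and on $[p,q]$
$$\Phi(z)=f(z)+\frac{\delta_e(z)\,\delta_{e'}(z)}{m_e+m_{e'}-2\mu}. \tag{4}$$

*Proof.* The segment $e$ is tangent to the hyperbola $f(\cdot-c)=\kappa(c)=-r^2$, so $m_e>0$ and $\delta_e(p)\neq0$. Tangency at $q$ fixes $\ell_c$ on the line of $e$, and the value at $p$ then fixes it everywhere. For $z=(1-\lambda)p+\lambda q$ we have
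$$\Phi(z)-f(z)=\lambda(1-\lambda)f(q-p).$$
Substituting $\delta_e(z)=(1-\lambda)\delta_e(p)$ and $z-p=\lambda(q-p)$ gives (3).

The tangents of slope $m$ touch the hyperbola at $c\pm r(-m^{-1/2},m^{1/2})$, which yields $\mu$. With $q-p=s(1,\mu)$, we get $\delta_{e'}(z)=\lambda s(\mu-m_{e'})$ and $\delta_e(z)=-(1-\lambda)s(\mu-m_e)$. Since $(\mu-m_e)(\mu-m_{e'})=-\mu(m_e+m_{e'}-2\mu)$, equation (4) follows. ∎

## 3 Cells of the envelope over a simple polygon

Now let $X=P$ be a simple polygon with $n$ vertices. A *generator* is a vertex or a relatively open edge. Let $c^-$ and $c^+$ be the south-west and north-east corners of the bounding box.

### 3.1 Order of the contact points

**Lemma 3.1.**

1. If $\kappa(c)\ge0$, then $c\le c^-$ or $c\ge c^+$.
2. A clockwise traversal of $\partial P$ meets $U$ in increasing order and then $L$ in decreasing order.
3. The set $\{u=l>0\}$ is a curve $\gamma(t)=(t,\theta(t))$, where $\theta:(c^-_x,c^+_x)\to(c^-_y,c^+_y)$ is an increasing homeomorphism.
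4. If $u(c)>l(c)$, every $p\in C(c)\setminus\{c^-,c^+\}$ is an upper contact of a point of $\gamma$.

*Proof.* If $\kappa(c)\geq0$, the connected set $\operatorname{int}P$ lies in one of the two open quadrants on which $f(\cdot-c)>0$. This proves part 1, and also $U\cap L\subseteq\{c^-,c^+\}$.

For part 2, draw rays in direction $(-1,1)$ from the points of $U$ and in direction $(1,-1)$ from those of $L$. They meet $P$ and each other only at their origins. By the Jordan curve theorem, their cyclic order on $\partial P$ equals their order at infinity.

For part 3, take a vertical segment across the interior of the box. The function $u$ vanishes at its top and $l$ at its bottom, and by part 1 they never vanish together. By (1), the segment contains exactly one point with $u=l$. The same holds for horizontal segments, and by (1) any two such points are comparable under $\prec$.

In part 4 we have $u(p)=0<l(p)$. Hence $(p,c)$ meets $\gamma$, and Lemma 2.2(1) applies. ∎

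Call the clockwise boundary arcs from $W$ to $N$ and from $E$ to $S$ the *upper* and *lower arc*. By part 2, each generator meets $U$ in an interval of the order $\prec$.

### 3.2 Case distinction for the centres

**Centres with $\kappa\ge0$.** Let $V^-$ be the set of vertices of $K$ from $S$ clockwise to $W$. For $c\le c^-$, the convex set $\{p\ge c:f(p-c)\ge\kappa(c)\}$ contains $K$. It is strictly convex or a quadrant, and in either case the vertices of $F(c)$ belong to $V^-$.

If $S\ne W$, all other faces lie weakly on the other side of the line $SW$. Indeed, they are spanned by points of $U\cup L$ or by vertices of $K$ from $N$ to $E$. Thus $\operatorname{conv}V^-$ is dissected by diagonals into at most $|V^-\setminus\{S,W\}|$ affine cells. They are the projected facets of the lower convex hull of the points $(v,f(v))$, $v\in V^-$. The case $c\ge c^+$ is symmetric. We call all these cells *cap cells*.

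**Centres on $\gamma$.** By Lemma 2.2(2), the contacts of $\gamma(t)$ advance monotonically along $U$ and $L$. Call $t$ an *upper event* if the set of generators carrying upper contacts is not constant near $t$, and define *lower events* likewise. There are finitely many events.

On each interval between events there is one upper and one lower contact, moving continuously on fixed generators. The segments $F(\gamma(t))$ share an endpoint or are parallel, by Proposition 2.3. Unless they all coincide, the closure of their union is a triangle or trapezoid on which (3) or (4) holds. A cell swept by segments in this way is *ruled*.

The face $F(\gamma(t))$ is two-dimensional only at an event with at least two upper or two lower contacts, which we call a *jump*. The ruled and affine cells arising from $\gamma$ are the *ladder cells*.

**Centres with $u\ne l$.** By symmetry, consider $u>l$.

**Lemma 3.2.** Fix two generators $g,g'$. The centres with $u>l$ whose contacts are exactly one point of $g$ and one of $g'$ form a continuous family over an interval of radii.

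*Proof.* Take two such centres, with radii $r_1\le r_2$ and contacts $p_i\in g$, $q_i\in g'$, say $p_i\prec q_i$. Their bowls span a common $\xi$, so they are $H_\xi(r_1)$ and $H_\xi(r_2)$. Let $r_1<r<r_2$. By Lemma 2.2(3), every contact $z$ of $H_\xi(r)$ satisfies $p_2\preceq z\preceq p_1$ or $q_1\preceq z\preceq q_2$. Hence there is exactly one contact on each of $g,g'$, and no other. The inequality $u>l$ persists because the centre moves south-east. ∎

Each pair of generators therefore yields at most one ruled cell, and a pair of vertices yields none. Bowls with at least three contacts yield affine cells. We call all these *pocket cells*. Their interior points are interior to supporting bowls and so lie outside $P$.

### 3.3 Polyhedral subdivision

**Theorem 3.3.** The cap, ladder and pocket cells form a representation of $\Phi$. The cap and ladder cells cover $P$, and there are at most $2n-3$ of them. For $n\ge4$ there are at most $3n-10$ pocket cells, and hence at most $5n-13$ cells in all.

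*Proof.* Every face not used in a cell is a point of $\partial P$ or one of finitely many segments. So the cells cover a dense subset of $K$, and therefore all of $K$. An interior point of a cell lies in the relative interior of a face that determines the cell, so the interiors are disjoint. Since pocket cells do not meet $\operatorname{int}P$, the other cells cover $P$.

*Cap and ladder cells.* The number of ladder cells is at most one, plus the number of events, plus the number of jumps. We charge events and jumps to vertices.

At an upper jump, take consecutive upper contacts $p\prec q$. The open chord $(p,q)$ misses $P$, so the upper arc has a vertex strictly between $p$ and $q$. This vertex is never a contact on $\gamma$ and arises from no other jump. Charge it two units.

At any other upper event, the single upper contact is a vertex $v$, because a contact inside an edge stays on that edge for nearby $t$. The parameters at which $v$ is an upper contact form an interval, and the event is an endpoint of it. Charge $v$ one unit. Treat lower events in the same way. Charge the cap cells to distinct vertices of $K$ outside both arcs.

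Every vertex receives at most two units. If $W$ is an upper contact at $t$, it is one at all earlier parameters, so it receives at most one unit. The same holds for $N,S,E$. A vertex $W=N$ or $S=E$ receives nothing. Neither does a vertex $W=S=c^-$ or $N=E=c^+$, since it is never a contact on $\gamma$. No other coincidences are possible. The total is thus at most $1+2n-4$.

*Pocket cells.* By Lemma 2.2(3) and (4), all contacts of a bowl lie on one part $v_0,e_1,v_1,\dots,e_m,v_m$ of the upper arc between consecutive vertices of $K$. Fix this part. Consider the pairs of generators that carry two consecutive contacts, or the first and last contact, of a supporting bowl. Suppose that there is such a pair, and add the pair $(v_0,v_m)$.

Encode each pair as an integer interval. The edge $e_i$ has position $3i$. The vertex $v_i$ has position $3i+1$ as a right end and $3i+2$ as a left end. A vertex lies strictly between the members of each pair, so all intervals have length at least $3$. By Lemma 2.2(3), no two pairs alternate. Hence any two intervals are nested or have disjoint interiors.

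Give an interval weight $2$ if it has at least two maximal proper subintervals in the family, and weight $1$ otherwise. We claim that the total weight within an interval of length $\lambda$, including its own, is at most $\lambda-2$. This is clear for a minimal interval. With one maximal subinterval, induction gives at most $1+(\lambda-3)$. With $d\ge2$ of them, it gives at most $2+\lambda-2d$.

Distinct ruled cells have distinct intervals, none of which is that of $(v_0,v_m)$. An affine cell gives the interval of its first and last contact, which has weight $2$. Two affine cells cannot give the same interval, since each bowl would span the abscissa of a middle contact of the other.

The interval of $(v_0,v_m)$ has length $3m-1$. This part therefore contributes at most $3(m-1)-1$ cells. Its $m-1$ inner vertices are not vertices of $K$, and $P$ has at most $n-3$ such vertices. Summing over both arcs gives at most $3(n-3)-1$. ∎

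Both bounds are attained, whatever shapes are allowed for the cells.

**Theorem 3.4.** For every $n\ge4$ there is a simple $n$-gon whose envelope agrees with $5n-13$ different rational functions on nonempty open subsets of $K$. Of these, $2n-3$ occur on open subsets of $P$.

*Proof.* Let $k=n-2$. Take the vertices $v_j=(j,j+\varepsilon j^2)$, $0\le j\le k$, and $w=(k-\frac12,\frac12)$, and let $e_j=(v_{j-1},v_j)$. All edges have positive slope. The reflex vertices $v_1,\dots,v_{k-1}$ are never contacts. For small $\varepsilon>0$, the bowl of radius $2k$ tangent to $e_j$ at its midpoint meets $P$ only there, because this holds for $\varepsilon=0$. By (2), centres with $u\ge3k/2$ have $l=0$. These properties survive small perturbations.

A *condition* on a hyperbola $f(\cdot-c)=-r^2$ is tangency to the line of an edge, or passage through one of $v_0,v_k,w$. For a fixed hyperbola, four conditions leave the polygon at most $2n-4$ degrees of freedom. To see this, choose first the tangent lines, then the constrained vertices, and then the other lines. A constrained vertex on a tangent line is its point of tangency, and it cannot lie on two such lines. Hyperbolas have three parameters, so we can perturb $P$ until no hyperbola satisfies four conditions.

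*Ladder cells.* By Lemma 3.1(4), the upper generators along $\gamma$ are $e_1,\dots,e_k$. The lower ones are $w$ and its two edges, which lie on $\partial K$ and carry contacts at every radius. At an event, the hyperbola satisfies the conditions of all generators used just before, at and just after it. So exactly one generator is replaced by its successor. There are thus $k+1$ events and $k+2$ ruled cells, which are two-dimensional because a segment determines its centre. The $k-1$ upper events are jumps. This gives $2k+1=2n-3$ cells, all meeting $\operatorname{int}P$.

*Pocket cells.* For $1\le j<k$, let $H_j(r)$ be the bowl spanning the abscissa of $v_j$. The radii $3k/2\le r\le2k$ give ruled cells for the $k-1$ pairs $(e_j,e_{j+1})$.

Let $\rho_i\ge2k$ be the supremum of the radii at which $e_i$ carries a contact. It is finite, because $v_0$ or $v_k$ lies strictly above the line of $e_i$. Choose a reflex endpoint $v_j$ of $e_i$ and put $B_i=H_j(\rho_i)$. By Lemma 2.2(3), $H_j(r)$ touches $e_i$ for $r<\rho_i$. For $r$ slightly above $\rho_i$, it touches the nearest generators on either side that still carry contacts. Call this pair $\sigma_i$. By continuity, $B_i$ satisfies the three conditions of $e_i$ and $\sigma_i$.

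Suppose that $\sigma_i=\sigma_{i'}$ with $i\ne i'$. Then $\rho_i=\rho_{i'}$, and Lemma 2.2(5) gives $B_i=B_{i'}$. This bowl satisfies four conditions, which is impossible. Only one $\sigma_i$ can equal $(v_0,v_k)$, so we obtain $k-1$ further ruled cells.

For $1<i<k$, the bowl $B_i$ equals both $H_{i-1}(\rho_i)$ and $H_i(\rho_i)$. It has exactly three contacts, the middle one on $e_i$. This gives $k-2$ distinct affine cells, for a total of $3k-4=3n-10$ pocket cells.

Distinct affine cells carry distinct functions. The expressions (3) and (4) are not affine, and the factors of $\Phi-f$ identify their generators. So all the functions differ. ∎

Our cells lie in $K$ and need not meet face to face along edges of $P$. A polyhedral subdivision in the sense of [GKKK26] consists of convex subsets of $P$ that do meet face to face. That requirement costs a factor of order $n$.

**Proposition 3.5.** The envelope has a face-to-face representation with $O(n)$ triangles. A polyhedral subdivision of $P$ itself with one expression per cell requires $\Theta(n^2)$ cells in the worst case.

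*Proof.* By Euler's formula, our dissection has $O(n)$ vertices and edges. Coning each cell from an interior point gives the triangles. Their overlay with a triangulation of $P$ has $O(n^2)$ cells.

For the lower bound, take the convex polygon with vertices $(j,\sqrt j)$, $0\le j\le m$, and $w=(m,0)$. Here $L=\{w\}$. By Lemma 3.1(4), the cells are the $m$ triangles joining $w$ to the upper edges, and their expressions differ. Below the chord from $(0,0)$ to $(m,\sqrt m)$, cut $m$ thin slits parallel to it, from the bottom edge into the last triangle. The new polygon has $O(m)$ vertices and the same function $\kappa$, hence the same envelope. Each of the first $m-1$ triangles falls into $m+1$ parts, and no admissible cell overlaps two of these $m^2-1$ parts. ∎

## 4 Computation of the envelope in linear time

We use the real RAM with unit-cost roots of polynomials of bounded degree. By quantifier elimination, any fixed semialgebraic construction on a bounded number of points and segments takes constant time.

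### 4.1 Hereditary triangulations

Let $\Sigma$ be a set of $k$ points in convex position, given in cyclic order. A family of triangulations $T(A)$, $A\subseteq\Sigma$, is *hereditary* if every edge of $T(A)$ with both ends in $A'\subseteq A$ is an edge of $T(A')$. Triangles are then inherited too.

The following lemma is a combinatorial form of [AGSS89]. Its merge step follows [GS85], and tree clustering as in [Fre97] replaces the selection lemma of [AGSS89].

**Lemma 4.1.** If $T$ is hereditary and $T(A)$ is computable in constant time for bounded $|A|$, then $T(\Sigma)$ is computable in $O(k)$ time.

*Proof.* Say that $z$ *destroys* a triangle $\Delta$ if $\Delta\notin T(\Delta\cup\{z\})$. We use two facts.

(a) A triangle on $A$ belongs to $T(A)$ if and only if no point of $A$ destroys it. Necessity is heredity. Conversely, suppose that the side $ij$ of $ijm$ is crossed by $pq\in T(A)$, where $ij$ separates $p$ from $m$. If $q=m$, then $p$ destroys the triangle. Otherwise we may assume the cyclic order $i,p,j,q,m$. The triangulation of these five points contains $pq$, and hence $pm$ or $iq$. So $p$ or $q$ destroys the triangle.

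(b) By (a) and heredity, the triangles of $T(A)$ destroyed by $z\notin A$ fill the polygon spanned by the neighbours of $z$ in $T(A\cup\{z\})$. If there are any, they form a subtree of the dual tree containing the triangle at the boundary edge that faces $z$.

*Merging.* Given $T(A)$ and $T(B)$ for disjoint $A,B$, we find $T(A\cup B)$ in linear time. Its triangles with vertices in both sets form strips, which start and end at boundary edges joining $A$ to $B$. Once the strips are known, the rest is copied from $T(A)$ and $T(B)$.

Suppose that a strip has reached the edge $ab$, with $a\in A$ and $b\in B$, and that its next triangle is $abz$. Scan the edges of $T(A)$ at $a$ in the direction of the strip. Begin after the edge along which the strip reached $a$, or at the start of the list, and resume this scan at later steps of the strip. Skip an edge if the strip has already passed it or if it is missing from $T(A\cup\{b\})$. By (b), the latter happens exactly when $b$ destroys the triangle on its far side.

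If $z\in A$, the scan stops at $az$, since the edges between $ab$ and $az$ cross $bz$. A symmetric scan at $b$ gives a second candidate, and the triangulation of $a,b$ and the candidates identifies $z$. A scan never skips an edge of $T(A\cup B)$, and different strips at $a$ are separated by such edges with both ends in $A$. Thus each edge is skipped at most once from each end.

*Recursion.* Cut $\Sigma$ into blocks of seven consecutive points and a remainder. The triangulation of a block is $3$-colourable, so it has three pairwise nonadjacent vertices. Colour them red. Let $B$ be the set of all other points, and compute $T(B)$ recursively.

Let $R$ be the red triple of a block. By heredity, its points are nonadjacent in $T(B\cup R)$. Their stars there have disjoint interiors, and the star of $z\in R$ is also its star in $T(B\cup\{z\})$. By (b), no triangle of $T(B)$ is destroyed by two points of $R$.

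Fix a large constant $M$. Cut the dual tree of $T(B)$ into $O(1+k/M)$ subtrees of at most $M$ nodes, each with at most two *gates*, meaning nodes incident with cut edges. To do so, mark a node, working upwards, whenever the unmarked subtree it heads reaches size $M$. Then mark the lowest common ancestors of marked nodes, and isolate every marked node.

Assign each red point to the subtree containing the boundary edge that faces it. Let $Z$ be the set of red points that destroy no gate of their subtree. Along the boundary, the subtree changes $O(1+k/M)$ times. In every block without a change, at least one of the three red points lies in $Z$. Hence $|Z|\ge k/8$ for suitable $M$ and all large $k$.

By (a) and (b), all gates survive in $T(B\cup Z)$. This triangulation is therefore obtained by solving a problem of size $O(M)$ in each subtree. Triangulate the set $G$ of remaining red points recursively, and merge. The running time satisfies $\tau(k)\le\tau(|B|)+\tau(|G|)+O(k)$ with $|B|+|G|\le7k/8$, so it is linear. ∎

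### 4.2 The triangulation of the supporting bowls

For each edge of the upper arc containing more than one point of $U$, take the closure of its intersection with $U$. By Lemma 3.1(2), this is a segment. Add the finitely many uncovered points of $U$. We obtain *sites* $s_1,\dots,s_k$, with $k=O(n)$, whose union has the same supporting bowls and contacts as $P$.

For $i<j$, every point of $s_i$ is $\le$ every point of $s_j$. Only consecutive sites can meet, and each site has a point of $U$ that belongs to no other site.

For $A\subseteq\{1,\dots,k\}$ we apply Section 2 to $X_A=\bigcup_{i\in A}s_i$. The *label* of a point is the least index in $A$ of a site containing it. Labels are monotone in $\prec$, and the contacts of one bowl have distinct labels.

Let $A_r$ be the set of labels of contacts at radius $r$. By Lemma 2.2, it shrinks as $r$ grows and always contains $\min A$ and $\max A$. Moreover, $A_r=A$ for small $r$. Indeed, bowls touching a site at an unshared point of $U$ shrink to the north-west quadrant of that point, which misses the other sites.

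Place the indices in order on a circle, and join $i<j$ in $T(A)$ in the following cases:

- **(E1)** $i$ and $j$ are consecutive in $A$;
- **(E2)** a supporting bowl of $X_A$ has contacts $p,q$ labelled $i,j$, and either they are consecutive or $p$ is its first contact;
- **(E3)** $i=\min A$, and $j\in A_r$ for all $r$.

**Lemma 4.2.** The graphs $T(A)$ form a hereditary family of triangulations.

*Proof.* Deleting other sites preserves a supporting bowl with a contact labelled $i$, and it preserves that label. This gives heredity. By Lemma 2.2(3), no two edges cross. It remains to show that $T(A)$ contains a triangulation.

First, consecutive elements $i<m$ of $A_r$ are joined. If (E1) does not apply, choose an unshared point of $U$ on a site of $A$ between them. By Lemma 2.2(5) and (3), the bowl spanning its abscissa has consecutive contacts labelled $i,m$.

Now let $r$ grow and remove the labels one at a time. It suffices to check that the two current neighbours of each removed label are joined, since the removals then cut off ears. Let $A_{\rho-}\supseteq A_\rho\supseteq A_{\rho+}$ be the sets just before, at and just after a change.

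Suppose that $j\in A_{\rho-}\setminus A_\rho$. By Lemma 2.2(4), the site $s_j$ still contains a contact at radius $\rho$. Its label must be $j-1$. So no two consecutive labels disappear at this stage, and the neighbours of $j$ are consecutive in $A_\rho$.

Next let $i<m$ be consecutive in $A_{\rho+}$, with $j_1<\dots<j_d$ between them in $A_\rho$ and $d\ge1$. For $r$ slightly above $\rho$, a bowl has contacts $p_r,q_r$ labelled $i,m$. A limit $H$ of these bowls as $r\downarrow\rho$ has contacts $p\in s_i$ and $q\in s_m$. Any contact $z_h$ at radius $\rho$ labelled $j_h$ satisfies $p\prec z_h\preceq q$. By Lemma 2.2(3), it is a contact of $H$. By the same statement, the first contact $p_0$ of $H$ satisfies $p_r\preceq p_0\preceq p$, so it has label $i$. Thus (E2) joins $i$ to every $j_h$, and we remove these labels from left to right.

Finally, (E3) lets us remove the inner labels that never disappear, again from left to right. ∎

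From now on, let $A=\{1,\dots,k\}$ and $T=T(A)$. For $i<k$, let $\Gamma_i$ be the set of centres $c$ that have an upper contact labelled $i$ while no $c'\succ c$ has one. By Lemma 2.2(2), a point of a level curve or of $\gamma$ lies in $\Gamma_i$ exactly when it is the last point of that curve with label $i$. No two points of $\Gamma_i$ are related by $\prec$. By (1), they therefore move weakly south-east as the radius grows.

**Lemma 4.3.** Given $T$, we can split all the sets $\Gamma_i$ in $O(k)$ total time into possibly empty arcs $\Gamma_{im}$, one for each edge $im$ of $T$ with $m>i$. Each arc is described by a bounded number of sites, and increasing $m$ sorts the arcs by abscissa.

*Proof.* Let $I_j=\{r:j\in A_r\}$, so that $I_1=I_k=(0,\infty)$. For $1<j<k$, let $ijm$ be the triangle cut off when $j$ was removed. We claim that $I_j$ is the same for the three sites $s_i,s_j,s_m$ alone.

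Deleting sites can only enlarge $I_j$. If $I_j=(0,\rho)$, the preceding proof gives a bowl of radius $\rho$ with consecutive contacts labelled $i,m$. If $I_j=(0,\rho]$, it gives a bowl with contacts labelled $i,m$ at radius $\rho$ or at all slightly larger radii. In each case, Lemma 2.2(3) excludes an enlargement.

The labels $i<m$ of an edge are consecutive in $A_r$ exactly for $r\in(I_i\cap I_m)\setminus I_j$. Here $ijm$ is the triangle with $i<j<m$, and $I_j$ is omitted if $m=i+1$. Let $\Gamma_{im}$ be the part of $\Gamma_i$ with these radii.

At a point of $\Gamma_{im}$, either some contact has label $m$, or the centres just after it on the level curve have only label $m$. In both cases, the point is also the last one with label $i$ on the level curve of $s_i\cup s_m$. This gives the bounded description. Finally, the successor of $i$ in $A_r$ is nondecreasing in $r$, which gives the order. ∎

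### 4.3 Overall algorithm

**Algorithm 1.** *Input:* a simple polygon $P$. *Output:* the cells of Theorem 3.3 with their expressions.

1. Compute $K$ and the cap cells.
2. Compute the sites, $T$ and the arcs $\Gamma_{im}$, and their lower counterparts.
3. Trace $\gamma$ and report the ladder cells.
4. Cut the arcs at $\gamma$ and report the pocket cells.

**Theorem 4.4.** Algorithm 1 can be implemented deterministically in $O(n)$ time for every simple polygon with $n$ vertices.

*Proof.* *Step 1.* The hull $K$ takes linear time [Mel87]. For subsets of $V^-$, triangulate each facet of the lifted lower hull from its first vertex. This family is hereditary, so Lemma 4.1 applies. Merging coplanar triangles gives the cap cells. The other cap is symmetric.

*Step 2.* The part of $\partial P$ visible from above takes linear time [Cha91]. A scan that keeps the points higher than all points to their left gives the sites. Conditions (E1)–(E3) are semialgebraic, so Lemmas 4.1–4.3 apply. We mark the lower counterparts with primes.

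*Step 3.* The upper contacts of $\gamma(t)$ have abscissa below $t$ and ordinate above $\theta(t)$. Only $s_1$ reaches the abscissa $W_x$, and only $s_k$ reaches the ordinate $N_y$. So the upper labels along $\gamma$ start at $1$ and end at $k$. The lower labels behave likewise.

Suppose that we have reached $t$ with upper label $i$ and lower label $h$. Until it meets $\Gamma_i$ or $\Gamma'_h$, the curve $\gamma$ coincides with the curve $\gamma_{ih}$ on which $u$, computed for $s_i$ alone, is positive and equals $l$, computed for $s'_h$ alone.

Keep the arcs of $\Gamma_i$ and $\Gamma'_h$ in two lists sorted by abscissa, ignoring an empty list. Intersect $\gamma_{ih}$ with the first arc of each list, for abscissae from $t$ up to the smaller right endpoint. If there is no intersection, discard the arc with that endpoint, since $\gamma$ misses it.

Otherwise, the first intersection is the last occurrence of one label, say $i$. If this centre has a later upper contact, the new label is that of the next contact. By (E2), we find it by inspecting the neighbours of $i$ in $T$. If there is no later contact, the contacts just afterwards converge to the one labelled $i$, so the new label is $i+1$.

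Each iteration discards an arc or a label, and each list of neighbours is inspected once. Between changes of label there are $O(1)$ events, determined by two sites. We thus obtain all events, contacts and ladder cells in $O(n)$ time.

*Step 4.* If a bowl has consecutive contacts labelled $i<m$, its centre lies on $\Gamma_{im}$. If $i$ does not occur on $\gamma$, then $\Gamma_i$ has no centre with $u>l$, by Lemma 3.1(4). Otherwise Step 3 has found $\gamma\cap\Gamma_i$. By (1), the centres of $\Gamma_i$ with $u>l$ are exactly those of larger radius.

Each retained arc involves $O(1)$ pairs of generators, and each pair determines its labels. This yields every ruled pocket cell exactly once.

Consider an affine pocket cell and one of its middle contacts, labelled $j$. By Lemma 2.2(3), its centre is the point of $\Gamma_j$ of largest radius. By (E2), the triangle of $T$ with middle index $j$ joins the labels of the first contact, this contact and the next one. One test for each $j$ therefore finds all these triangles. Merging adjacent ones with a common centre gives the affine cells. The lower pockets are symmetric, and each expression is $\ell_c$, (3) or (4). ∎

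By Theorem 3.4, the output can have linear size, so this running time is optimal.

## 5 Extensions: general domains and other functions

A projected feasible set need not be a simple polygon. Replacing a polygon by its boundary does not change $\kappa$, so it suffices to study unions of segments. We use the fact that the upper envelope of $n$ segments has $O(n\alpha(n))$ pieces [HS86], and that this order is attained [WS88].

**Theorem 5.1.** Let $X$ be a union of $n$ segments, not all on one line, which may cross or be single points. Then $\Phi$ has a representation with $O(n\alpha(n))$ cells. In the worst case, every representation has $\Omega(n\alpha(n))$ cells.

*Proof.* Each piece of the upper envelope meets $U$ in a connected set. Hence $U$ and $L$ split into $M=O(n\alpha(n))$ points and open segments, which we use as generators.

*Centres with $u\neq l$.* Lemma 3.2 holds with the same proof. As in Theorem 3.3, the pairs of generators do not alternate, and affine cells give distinct pairs. There are thus $O(M)$ cells.

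*Centres with $u=l>0$.* By (1), these are totally ordered by $\prec$, and their contacts advance monotonically. So $O(M)$ of them have more than two contacts, and the others use $O(M)$ pairs of generators. We show that each pair $(g,g')$ gives one continuous family.

Let $c\prec c'$ have upper contacts $p,p'\in g$ and lower contacts $q,q'\in g'$. By (1), each intermediate abscissa has a centre $c''$ with $c\prec c''\prec c'$ and $u(c'')=l(c'')$. Suppose that this value is zero. Then $X$ lies in the south-west and north-east quadrants of $c''$, so both $(p,p')$ and $(q,q')$ pass through $c''$. Different slopes would put points of $g'$ above $g\subseteq U$. Equal slopes would put $p$ and $q$ on one tangent of the hyperbola at $c$. Both are impossible. Hence $c''$ is unique, varies continuously, and has its contacts on $g$ and $g'$.

*Centres with $\kappa\ge0$.* Let $p\ne c$ be a point of $C(c)$ inside a segment. The segment is tangent to the level set at $p$, so it is vertical or has nonpositive slope. Then $f(\cdot-c)$ is concave on it, hence constant, and $p$ is not a vertex of $F(c)$. So all vertices of $F(c)$ other than $c$ are endpoints of segments. The endpoints span $O(n)$ two-dimensional faces, since these have disjoint interiors.

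For any other face that is not a point, $\kappa(c)=0$, the centre lies inside a segment of positive slope, and it shares a coordinate with an endpoint. An axis-parallel line contains at most one such centre, because the segment through a second would enter a negative quadrant of the first. There are at most $4n$ such faces.

All unused faces are points of $X$ or belong to a finite set of segments. This proves the upper bound.

*Lower bound.* Take nonvertical segments whose upper envelope has $\Omega(n\alpha(n))$ crossing points, and apply $(x,y)\mapsto(x,x+\varepsilon y)$. Fix $R$ such that $R^2/4$ exceeds the area of the bounding box for all $0<\varepsilon\le1$. For small $\varepsilon$, the bowl of radius $R$ tangent to any piece of the envelope at its midpoint is supporting. Indeed, near that abscissa $X$ lies below the tangent, and elsewhere the limiting bowl has positive distance from the diagonal.

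A crossing point is never a contact. For $R/2\le r\le R$, the bowl spanning its abscissa therefore touches the two adjacent pieces. By (2), expression (4) for their two lines holds on an open set. Different crossings give different pairs of lines, and hence different expressions. ∎

**Corollary 5.2.** Theorems 3.3, 3.4, 4.4 and 5.1 hold for every indefinite bivariate quadratic, including $-xy$. They also hold for $y/x$ on domains in $\{x>0\}$.

*Proof.* After a linear change of variables, an indefinite quadratic is $xy$ plus an affine function.

For $y/x$, use the projective involution $\pi(x,y)=(1/x,y/x)$ of the right half-plane. It preserves segments, simple polygons and convexity, and $y/x=x\,f(\pi(x,y))$. The map $\ell\mapsto x\,(\ell\circ\pi)$ is a bijection between the affine underestimators of $f$ on $\pi(X)$ and those of $y/x$ on $X$. Hence the envelope of $y/x$ is $x\,(\Phi\circ\pi)$, where $\Phi$ is taken over $\pi(X)$. This substitution preserves the class of expressions in Definition 2.1. ∎

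## 6 Conclusion

Over a simple polygon with $n\ge4$ vertices, the convex envelope of $xy$ has at most $5n-13$ pieces. This bound is attained, and the pieces can be listed in linear time. Passing from convex to nonconvex polygons therefore leaves both size and cost linear, and arbitrary unions increase the size only by the factor $\alpha(n)$.

We have not implemented the algorithm, and the constants in Lemma 4.1 are large. Plain divide and conquer with the same merge step takes $O(n\log n)$ time and may be preferable in a solver. We have also not determined the optimal running time for the domains of Theorem 5.1.
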